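\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\rms}[1]{[\![#1]\!]}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{A Randomized Full Multigrid Method and the Complexity of Nonlinear Eigenvalue Problems on Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
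\maketitle

\begin{abstract}
We determine how accurately the ground state eigenvalue of the repulsive Gross--Pitaevskii problem can be computed with $N$ operations on real numbers, when the diffusion matrix and the potential have H\"older smoothness $s$ and are given by point values. The dimension $d\ge2$ is fixed. The domain is a convex polytope with $0<s\le1$, or a smooth convex domain with any $s>0$. The smallest root mean square error for expected work $N$ has the exact order $N^{-s/d-1/2}$, the same as for computing one integral. The deterministic order is $N^{-s/d}$, and even exact integrals of the coefficients cannot improve it beyond $N^{-2s/d}$. The optimal method is a full multigrid iteration followed by random corrections of bounded expected cost, and it is unbiased for the eigenvalue of the continuous problem. Its error bound holds for every nondegenerate eigenpair of a semilinear problem that is smooth in the unknown, once a sufficiently good coarse approximation is given. As a special case, we obtain the order of the randomized complexity of the multivariate Sturm--Liouville problem in every fixed dimension $d\ge2$.
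\end{abstract}

\section{Introduction}
Mean field models of Bose--Einstein condensates and of electronic structure lead to elliptic eigenvalue problems in which the operator depends on the eigenfunction \cite{CCM}. The multilevel correction method \cite{LinXie} confines the eigenvalue computation to a small space and uses the fine meshes only for boundary value problems. Jia, Xie, Xie and Xu \cite{JXXX} combined it with inexact multigrid solves. If the coarse nonlinear problems need boundedly many iterations, their scheme treats a nonlinear eigenvalue problem with $N$ unknowns in $\mathcal O(N)$ operations. Later developments include \cite{HXXZ,XuXieYue}. Such work estimates are optimal for a given discretization. They leave open how accurately the eigenvalue can be computed with $N$ operations by any method.

For the integral of a function of H\"older smoothness $s$ in $d$ variables, the corresponding question was answered by Bakhvalov \cite{Bakhvalov}: the best error has order $N^{-s/d}$ for deterministic methods and $N^{-s/d-1/2}$ for randomized ones. Randomized rates are also known for Fredholm equations \cite{HeinrichMathe}, and for a fixed elliptic operator whose right hand side is the input \cite{Heinrich}. The closest results on eigenvalues concern the linear operator $-\Delta+W$. Papageorgiou and Wo\'zniakowski \cite{PW} treated $d=1$. For potentials with bounded first derivatives on the cube, Papageorgiou \cite{Papageorgiou} proved that accuracy $\varepsilon$ needs at least of order $\varepsilon^{-2d/(d+2)}$ random evaluations of $W$, and matched this number of evaluations for $d\le2$. The gap in higher dimensions is recorded in \cite{PPTZ}. These algorithms interpolate the potential and sample the first order perturbation of the eigenvalue. This leaves a quadratic remainder, whose bound $N^{-2s/d}$ is too large when $s<d/2$, and the interpolated problem must still be solved to full accuracy. Monte Carlo eigenvalue methods with a discretization bias have also been studied for random coefficients \cite{GilbertScheichl} and for the fractional Laplacian \cite{Shardlow}.

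This paper answers the question for the ground state of
\[
-\nabla\cdot(\A\nabla u)+Wu+\zeta u^3=\lambda u,\qquad \zeta\ge0,
\]
with $\A$ and $W$ of smoothness $s$, on convex polytopes for $s\le1$ and on smooth convex domains for all $s>0$. The best worst case errors for work $N$ are as follows (Theorem \ref{thm:complexity}).
\begin{center}
\begin{tabular}{|l|l|l|}\hline
Algorithms & Access to the coefficients & Error in $\lambda$\\\hline
deterministic & point values & $\asymp N^{-s/d}$\\\hline
deterministic & arbitrary linear functionals & $\ge cN^{-2s/d}$\\\hline
randomized & point values & $\asymp N^{-s/d-1/2}$\\\hline
\end{tabular}
\end{center}
The upper bounds count all operations, whereas the lower bounds count only accesses to the coefficients. Thus the nonlinear eigenvalue costs, in order, as much as one integral. For $s<d/2$, which includes Lipschitz coefficients in three dimensions, the new method has a better worst case rate than every deterministic one, including multigrid with exactly integrated matrices. The upper bound is proved for general nonlinearities that are smooth in $u$ and for any nondegenerate eigenpair, given a good coarse starting value (Theorem \ref{thm:main}). We know of no earlier sharp randomized bound for these problems when $d\ge3$, even in the linear case.

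The method has two stages. A full multigrid iteration in least squares form \cite{FOSLS} computes an eigenpair and a flux whose residual is $\mathcal O(N^{-s/d})$ in $L^2$. The remaining eigenvalue error is the pairing of this residual with a dual solution, as in \cite{BeckerRannacher}. The second stage samples this pairing $N$ times. The difficulty is that the dual solution depends on the unknown exact eigenpair, so both must be sampled without bias and at bounded cost. We use several known devices: random evaluation of Neumann series \cite{ForsytheLeibler}, the walk on spheres \cite{Muller}, sampling of a frozen coefficient parametrix \cite{BallyKohatsu}, branching \cite{Branching}, and the Poisson product estimator \cite{Beskos}. The use of a deterministic solution as a control variate follows \cite{Bakhvalov,HeinrichMathe}. A correction in one fixed coarse space makes the recursions terminate with finite variance, although the linearized problem is indefinite and neither the nonlinearity nor the variation of $\A$ is small.

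Section 2 contains the assumptions and the finite element estimates. The algorithm and its analysis occupy Section 3. Section 4 treats the Gross--Pitaevskii equation and proves the lower bounds, and Section 5 discusses the limits of the results.

\section{Finite element method for nonlinear eigenvalue problem}
Let $d\ge2$, $s>0$, $q=\lceil s\rceil$ and $s_0=\min\{s,1\}$. We write $\C^s=C^{q-1,s-q+1}$, so that $\C^1$ is the Lipschitz class. The bounded domain $\Omega\subset\R^d$ is fixed, and one of the following cases is always assumed:
\begin{itemize}
\item[(P)] $\Omega$ is a convex polytope and $s\le1$;
\item[(S)] $\Omega$ is convex with $C^\infty$ boundary.
\end{itemize}
Put $V=H_0^1(\Omega)$ and $\delta(x)=\operatorname{dist}(x,\partial\Omega)$. The norm of $H^j(\Omega)$ is $\|\cdot\|_j$, and $(\cdot,\cdot)$ is the $L^2$ product. The problem is to find $(u,\lambda)\in V\times\R$ with
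\begin{equation}\label{eq:problem}
-\nabla\cdot(\A\nabla u)+f(x,u)=\lambda u\quad\text{in }\Omega,\qquad \|u\|_0=1.
\end{equation}
For $b\in L^\infty(\Omega)$ and $c\in L^2(\Omega)$, define a symmetric form on $V\times\R$ by
\[
B[b,c]\big((y,y_*),(\phi,\phi_*)\big)=(\A\nabla y,\nabla\phi)+(by,\phi)-y_*(c,\phi)-\phi_*(c,y).
\]
Fix $K\ge2$.

\medskip
\textbf{Assumption A}: The matrix $\A$ is symmetric, $K^{-1}I\le\A\le KI$, and $\|\A\|_{\C^s(\overline\Omega)}\le K$. The function $f=f(x,t)$ satisfies $\|\partial_t^jf\|_{\C^s(\overline\Omega\times\R)}\le K$ for $0\le j\le6$.

\medskip
\textbf{Assumption B}: The desired eigenpair satisfies $|\lambda|\le K$ and is nondegenerate: the operator from $V\times\R$ to its dual defined by $B[f_t(\cdot,u)-\lambda,u]$ has an inverse of norm at most $K$.

\medskip
A growing nonlinearity is covered by cutting it off beyond a known bound for $|u|$. The constants $C$ and $c>0$, the parameters of the algorithms and all $o(1)$ terms depend only on $\Omega$, $s$, $K$ and the meshes chosen below, unless stated otherwise.

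We recall some regularity theory \cite[Theorems 8.15 and 8.29, Section 8.11]{GT}. There is $\alpha\in(0,3/4)$ with the following property. If $y\in V$ and $-\nabla\cdot(\A\nabla y)=F\in L^\infty(\Omega)$, then $\nabla y$ is continuous in $\Omega$ and
\begin{equation}\label{eq:reg}
\begin{split}
\|y\|_{\C^\alpha(\overline\Omega)}&\le C\|F\|_\infty,\\
\delta(x)|\nabla y(x)|&\le C\sup_{|x'-x|\le\delta(x)/2}|y(x')|+C\delta(x)^2\|F\|_\infty .
\end{split}
\end{equation}
If $F=F_0+F_1y$ with bounded $F_0$ and $F_1$, then $y$ is bounded in terms of $\|F_0\|_\infty$, $\|F_1\|_\infty$ and $\|y\|_0$. Hence $\|u\|_{\C^\alpha}\le C$ and $|\nabla u|\le C/\delta$. We fix a constant $M\ge\|u\|_\infty+1$.

The flux will be an additional unknown. Let
\[
\X=V\times\R\times H(\operatorname{div};\Omega),\qquad \mathbf H=L^2(\Omega)^d\times L^2(\Omega)\times\R.
\]
Both norms are denoted by $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the product of $\mathbf H$. For $\bv=(v,\mu,\sigma)$ and $\bw=(w,w_*,\tau)$ in $\X$, the residual and its derivative are
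\begin{align*}
\Res(\bv)&=\big(\A\nabla v-\sigma,\ f(\cdot,v)-\mu v-\nabla\cdot\sigma,\ \tfrac12(1-\|v\|_0^2)\big),\\
D(\bv)\bw&=\big(\A\nabla w-\tau,\ (f_t(\cdot,v)-\mu)w-w_*v-\nabla\cdot\tau,\ -(v,w)\big).
\end{align*}
The triple $\bu=(u,\lambda,\A\nabla u)$ satisfies $\Res(\bu)=0$. Integration by parts gives
\begin{equation}\label{eq:pairing}
\langle D(\bv)\bw,(\nabla y,y,y_*)\rangle=B[f_t(\cdot,v)-\mu,v]\big((w,w_*),(y,y_*)\big).
\end{equation}
By elimination of $\tau$ and Assumption B, $D(\bu):\X\to\mathbf H$ is invertible with $\|D(\bu)^{-1}\|\le C$. The embedding $V\subset L^{2d/(d-1)}(\Omega)$ and H\"older's inequality give
\begin{equation}\label{eq:holder}
\|bw\|_0\le C\|b\|_\infty^{1-1/d}\|b\|_0^{1/d}\|w\|_1.
\end{equation}
In particular, $\|D(\bv)-D(\bu)\|=o(1)$ as $\|\bv-\bu\|\to0$.

To define the spaces, write $\Omega=\Phi(P)$, where $P$ is a convex polytope with a simplicial mesh $\mathcal T_0$, and $\Phi$ is bi-Lipschitz and smooth on each closed simplex. Let $J=\det\Phi'>0$. In case (P), $\Phi$ is the identity. In case (S), one may take a simplex $P\subset\Omega$, split it into cones from an interior point, and stretch smoothly along rays, leaving a neighborhood of that point fixed. Let $\mathcal T_k$ be the $k$-th uniform Freudenthal refinement \cite{Bey}, and put $h_k=2^{-k}$. On $\mathcal T_k$ take the Lagrange space of degree $q$ and the Raviart--Thomas space with divergences of degree $q-1$. Composition with $\Phi^{-1}$ and the Piola map carry them to nested spaces $V_k\subset V$ and $\Sigma_k\subset H(\operatorname{div};\Omega)$. Set
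\[
\X_k=V_k\times\R\times\Sigma_k,\qquad N_k=\dim\X_k\asymp h_k^{-d}.
\]

We use one fact about linear multigrid methods. There are symmetric positive definite operators $\mathcal B_k:\X_k'\to\X_k$, applicable in $\mathcal O(N_k)$ operations, such that
\begin{equation}\label{eq:precond}
c\|\bw\|^2\le(\mathcal B_k^{-1}\bw)(\bw)\le C\|\bw\|^2,\qquad \forall\bw\in\X_k.
\end{equation}
For $V_k$ this is the BPX preconditioner \cite{BPX}. For $\Sigma_k$ it is the auxiliary space preconditioner of \cite{HX}, extended to all dimensions in \cite{GNV}, with BPX for its $H^1$ blocks. Both are constructed on $P$, and $\Phi$ preserves the norms up to constants.

On each element, use a fixed positive quadrature rule that is exact for degree $2q$, with weights multiplied by $J$. Replacing all integrals by this rule defines the norm $\|\cdot\|_{h_k}$, the residual $\Res_k$ and its derivative $D_k$. Since $u$ is continuous, $D_k(\bu)$ is also defined. For $\Psi=(0,\psi,\psi_*)\in\mathbf H$, write $|\Psi|=\|\psi\|_{\C^1}+|\psi_*|$.

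\begin{lemma}\label{lem:fem}
Under Assumptions A and B, there are $\bu_k\in\X_k$ with
\begin{equation}\label{eq:approx}
\|\bu-\bu_k\|+\|\Res_k(\bu_k)\|_{h_k}\le Ch_k^s.
\end{equation}
For $\bv,\bw\in\X_k$, as $h_k+\|\bv-\bu\|\to0$,
\begin{align}
\|(D_k(\bv)-D_k(\bu))\bw\|_{h_k}&\le o(1)\|\bw\|,\label{eq:cont}\\
\big|\,\|D_k(\bv)\bw-\Psi\|_{h_k}-\|D(\bu)\bw-\Psi\|\,\big|&\le o(1)(\|\bw\|+|\Psi|).\label{eq:quad}
\end{align}
\end{lemma}
\begin{proof}
Write $h=h_k$ and $F=\lambda u-f(\cdot,u)$. We construct $\bu_k=(u_k,\lambda,\sigma_k)$.

In case (P), extend $\A$ by projection onto $\overline\Omega$ and mollify it. This gives a uniformly elliptic $\A^h$ with $\|\A-\A^h\|_\infty\le Ch^s$ and $\|\nabla\A^h\|_\infty\le Ch^{s-1}$. The solution $u^h\in V$ of $-\nabla\cdot(\A^h\nabla u^h)=F$ satisfies $\|u-u^h\|_1\le Ch^s$ and belongs to $H^2$ \cite[Theorem 3.2.1.2]{Grisvard}. On a convex domain, $\|\nabla^2w\|_0\le\|\Delta w\|_0$ for $w\in H^2\cap H_0^1$. Freezing the coefficients on a fixed partition of unity and changing variables linearly therefore gives
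\[
\|u^h\|_2\le C\big(\|\A^h:\nabla^2u^h\|_0+\|u^h\|_1\big)\le Ch^{s-1}.
\]
Let $u_k$ be the Scott--Zhang interpolant of $u^h$, and let $\sigma_k$ be the canonical interpolant of $\A^h\nabla u^h$. Then $-\nabla\cdot\sigma_k$ is the elementwise mean of $F$, which is within $C(h^s+h\|u\|_1)$ of $F$ in $L^2$. Thus $\|\bu-\bu_k\|$ and $\|\Res(\bu_k)\|$ are at most $Ch^s$. On each element, the first two components of $\Res(\bu_k)$ differ from affine functions by at most $Ch^s(1+|\nabla u_k|)$. The quadrature is exact for squares of affine functions, so (\ref{eq:approx}) follows.

In case (S), Schauder and $L^p$ theory \cite[Chapters 6, 8 and 9]{GT} bound $u$ in $\C^{s+1}$ if $s$ is not an integer, and in $W^{s+1,2d}$ otherwise. In both cases $\|F\|_{\C^s}\le C$. Take the canonical interpolants of $u$ and $\A\nabla u$. The local interpolation estimates bound the errors in $u$, $\nabla u$, $\A\nabla u$ and $\nabla\cdot(\A\nabla u)$ by $Ch^s$ in the norm
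\begin{equation}\label{eq:triple}
\tn{g}_k=\Big(\sum_{T\in\mathcal T_k}|T|\sup_T|g\circ\Phi|^2\Big)^{1/2},
\end{equation}
which dominates the continuous and discrete $L^2$ norms. The quadrature error for $\int u^2$ is also $\mathcal O(h^s)$. This proves (\ref{eq:approx}).

Next pull $D(\bu)\bw-\Psi$ back to $P$ and multiply its first two components by $J^{1/2}$. On each element they are combinations of polynomials of degree at most $q$ with uniformly H\"older coefficients. Freezing these coefficients makes the quadrature exact and changes both norms by $o(1)(\|\bw\|+|\Psi|)$. The integral $(u,w)$ is treated alike. This proves (\ref{eq:quad}) with $D_k(\bu)$ in place of $D_k(\bv)$. The same argument gives $\|v-u\|_{h_k}=o(1)$. Inequality (\ref{eq:holder}) also holds in the discrete norms for $w\in V_k$, by equivalence of norms on polynomials. This yields (\ref{eq:cont}), and hence (\ref{eq:quad}).
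\end{proof}

\emph{Work} is counted in the real number model. One unit is charged for an arithmetic operation, comparison, memory access, integer part, elementary function or uniform random number, and for a point value of $\A$, $f$, $f_t$ or $f_{tt}$. Evaluating $\Phi$, $\Phi^{-1}$, $\Phi'$ or a nearest boundary point also costs $\mathcal O(1)$. This is automatic in case (P) and is part of the model in case (S). Since the refinement is uniform, a finite element function can be evaluated at any point with work $\mathcal O(1)$.

\section{Randomized full multigrid algorithm for nonlinear eigenvalue problem}
Assumptions A and B hold throughout this section. We first compute an approximation with a small residual. We then construct a random solver for the linearized boundary value problem and use it to sample the remaining eigenvalue error.

\subsection{Full multigrid method for the eigenpair and the flux}
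As in \cite{JXXX}, a coarse approximation selects the eigenpair.

\medskip
\textbf{Assumption C}: A triple $\bv_{k_0}\in\X_{k_0}$ with $\|\bv_{k_0}-\bu\|\le\epsilon_0$ is given.

\medskip
The constant $\epsilon_0$ is fixed in Theorem \ref{thm:fmg} and does not depend on $k_0$. By nestedness, we may take $k_0$ as large as needed. The error and work constants below may depend on $k_0$.

\begin{algorithm}\label{alg:fmg} Full Multigrid Stage
\begin{enumerate}
\item For $k=k_0+1,\dots,n$, start from $\bx=\bv_{k-1}$, perform $m$ steps
\[
\bx\leftarrow\bx-\theta\,\mathcal B_kD_k(\bx)^*\Res_k(\bx),
\]
and call the result $\bv_k$. The adjoint refers to the discrete inner product.
\item Write $\bv_n=(v_n,\mu,\sigma)$. Put $v=\max\{-M,\min\{M,v_n\}\}$ and $\bv=(v,\mu,\sigma)$.
\item Define $\varrho$ by requiring $J\,(\varrho\circ\Phi)$ to be the elementwise interpolant of degree $q-1$ of $J\,(v^2\circ\Phi)$ on $\mathcal T_n$. Compute $\int_\Omega\varrho$ exactly.
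\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:fmg}
There are $\theta$, $m$ and $\epsilon_0>0$ such that, under Assumption C, Algorithm \ref{alg:fmg} needs work $\mathcal O(N_n)$, its iterates satisfy $\|\bv_k-\bu\|\le Ch_k^s$, and
\begin{equation}\label{eq:fmg}
\|\bv-\bu\|+\|\Res(\bv)\|+\|v^2-\varrho\|_0\le Ch_n^s.
\end{equation}
\end{theorem}
\begin{proof}
Let $h_k$ and $\mathbf e=\bx-\bu_k$ be small. By (\ref{eq:precond}) and (\ref{eq:quad}) with $\Psi=0$, the spectrum of $\mathcal B_kD_k(\bx)^*D_k(\bx)$ lies in a fixed interval $[c,C]$. By (\ref{eq:approx}) and (\ref{eq:cont}),
\[
\|\Res_k(\bx)-D_k(\bx)\mathbf e\|_{h_k}\le o(1)\|\mathbf e\|+Ch_k^s.
\]
For a small fixed $\theta$, one step therefore reduces $\mathbf e$, in the norm defined by $\mathcal B_k^{-1}$, by a fixed factor $\gamma_0<1$, up to an additive term $Ch_k^s$. If $h_k$ and $\|\bv_{k-1}-\bu\|$ are small enough, all iterates stay in the region where this is valid, and
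\[
\|\bv_k-\bu\|\le C\gamma_0^m\|\bv_{k-1}-\bu\|+Ch_k^s.
\]
Here $C$ is independent of $m$ and $k_0$. Choose $m$ with $C\gamma_0^m\le2^{-s-1}$. Induction gives
\[
\|\bv_k-\bu\|\le2^{-(s+1)(k-k_0)}\epsilon_0+2Ch_k^s,
\]
which also maintains the required smallness. The work is $\mathcal O(\sum_kmN_k)=\mathcal O(N_n)$.

We have $|v-u|\le|v_n-u|$, and $|v_n-u|\ge1$ wherever $|v_n|\ge M$. Consequently
\[
|\nabla(v-u)|\le|\nabla(v_n-u)|+C|v_n-u|/\delta,
\]
and Hardy's inequality gives $\|v-u\|_1\le Ch_n^s$. The residual bound follows because $\Res$ is Lipschitz on bounded sets. In case (P), $\|v^2-\varrho\|_0\le Ch_n\|v_n\|_1$. In case (S), interpolation is bounded in the norm (\ref{eq:triple}), its error for $u^2$ is $\mathcal O(h_n^s)$, and
\[
\tn{v^2-u^2}_n\le C\|v_n-u_n\|_0+C\tn{u_n-u}_n\le Ch_n^s.\qedhere
\]
\end{proof}

From now on Assumption C holds, $\bv$ is the output of Algorithm \ref{alg:fmg}, and
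\[
b=f_t(\cdot,v)-\mu,\qquad B=B[b,v].
\]
The functions $b$ and $v$ are bounded uniformly in $n$. The next lemma supplies the coarse space of the random solver.

\begin{lemma}\label{lem:coarse}
For every $\eta>0$ there is a level $j$ such that, for all $n\ge j$ and all $\Psi=(0,\psi,\psi_*)$ with $|\Psi|<\infty$, the minimizer $\bw\in\X_j$ of $\|D_j(\bv_j)\bw-\Psi\|_{h_j}$ satisfies
\[
\|\bw\|\le C|\Psi|,\qquad \|\Psi-D(\bv)\bw\|\le\eta|\Psi|.
\]
The work to compute $\bw$ is independent of $n$.
\end{lemma}
\begin{proof}
Let $|\Psi|=1$. The first bound holds because $D_j(\bv_j)$ is uniformly bounded below. The admissible data $(\A,f_t(\cdot,u)-\lambda,u,\Psi)$ form a precompact set in the maximum norm, and $D(\bu)^{-1}\Psi$ is a Lipschitz function of them. These solutions thus form a precompact subset of $\X$, and their distance to $\X_j$ tends to zero uniformly. Applying (\ref{eq:quad}) to a best approximation and then to $\bw$ gives $\|\Psi-D(\bu)\bw\|=o(1)$ as $j\to\infty$. Finally, $\|D(\bv)-D(\bu)\|=o(1)$ by (\ref{eq:fmg}), since $n\ge j$.
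\end{proof}

\subsection{Local mean value formulas}
Let $\chi(\xi)=c_d(1-|\xi|^2)_+^2$ have integral one. Then $\nabla\chi$ is Lipschitz and $\int_{|\xi|<1}|\nabla\chi|^2/\chi<\infty$. Let $\Gamma$ be the Newton kernel minus its convolution with $\chi$. This is an elementary radial function that vanishes for $|\xi|\ge1$, and
\[
|\Gamma|+|\nabla\Gamma|\le C|\xi|^{1-d},\qquad |\nabla^2\Gamma|\le C|\xi|^{-d}.
\]
For $x\in\Omega$, let $\A(x)=SS^T$ be the Cholesky factorization. Take $0<r\le\delta(x)/(2\sqrt K)$ and put $x_\xi=x+rS\xi$. Then $|x_\xi-x|\le\delta(x)/2$ for $|\xi|\le1$.

Convexity enters as follows. Let $\mathbf n$ be the unit vector from a nearest boundary point to $x$. The hyperplane through that point with normal $\mathbf n$ supports $\Omega$. Hence
\begin{equation}\label{eq:convex}
\delta(x_\xi)\le\delta(x)\ell(\xi),\qquad \ell(\xi):=1+\frac{r}{\delta(x)}S^T\mathbf n\cdot\xi .
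\end{equation}
We have $\int\chi\ell=1$. If $r=\delta(x)/(2\sqrt K)$, then $1/(2K)\le|\nabla\ell|\le1/2$, and strict concavity gives constants $\gamma_\beta$, independent of $x$, with
\begin{equation}\label{eq:jensen}
\int\chi\ell^\beta\le\gamma_\beta<1,\qquad 0<\beta<1.
\end{equation}

\begin{lemma}\label{lem:local}
Let $y\in V$ and $-\nabla\cdot(\A\nabla y)=F\in L^\infty(\Omega)$. Put
\[
Q(\xi)=rS^{-1}(\A(x_\xi)-\A(x))\nabla y(x_\xi).
\]
Then, with absolutely convergent integrals over $|\xi|<1$,
\begin{align}
y(x)&=\int\chi\,y(x_\xi)+r^2\int\Gamma\,F(x_\xi)-\int\nabla\Gamma\cdot Q,\label{eq:value}\\
\nabla y(x)&=\frac{S^{-T}}r\Big(-\int\nabla\chi\,y(x_\xi)-r^2\int\nabla\Gamma\,F(x_\xi)+\int\nabla^2\Gamma\,Q\Big).\label{eq:gradient}
\end{align}
Moreover,
\begin{equation}\label{eq:apriori}
|y|+\delta|\nabla y|\le C\|F\|_\infty\,\delta^{3/4}.
\end{equation}
\end{lemma}
\begin{proof}
Put $w(\xi)=y(x_\xi)$ and $\widetilde F(\xi)=r^2F(x_\xi)$. Then $-\Delta w=\widetilde F+\nabla\cdot Q$ for $|\xi|<2$. Since $-\Delta\Gamma$ is the Dirac mass minus $\chi$, near the origin we have
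\[
w=\chi*w+\Gamma*\widetilde F+\sum_l\partial_l\Gamma*Q_l.
\]
Evaluation at zero gives (\ref{eq:value}). Differentiation at zero gives (\ref{eq:gradient}). To justify the latter for the last term, note that $Q(\xi)=\mathcal O(|\xi|^{s_0})$. In a difference quotient with increment $t$, the region $|\xi|<2|t|$ contributes $\mathcal O(|t|^{s_0})$, and elsewhere the integrand is dominated by a multiple of $|\xi|^{s_0-d}$.

For (\ref{eq:apriori}), let $\|F\|_\infty\le1$, $\omega=\delta^{3/4}+\epsilon\delta^\alpha$ and $\kappa=\sup|y|/\omega$, where $\epsilon>0$. By (\ref{eq:reg}), $\kappa$ is finite and $\delta|\nabla y|\le C(\kappa+1)\omega$. Use (\ref{eq:value}) with the largest $r$, together with (\ref{eq:convex}) and (\ref{eq:jensen}), to obtain
\[
|y(x)|/\omega(x)\le\big(\max\{\gamma_{3/4},\gamma_\alpha\}+C\delta(x)^{s_0}\big)\kappa+C.
\]
In a fixed boundary strip the factor of $\kappa$ is bounded by a constant less than one. Outside that strip, $|y|/\omega\le C$. Thus $\kappa\le C$ independently of $\epsilon$, and we let $\epsilon\to0$.
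\end{proof}

\subsection{Random solver for the linear boundary value problem}
An \emph{estimator} of a number or vector $a$ is a random procedure whose output $\widehat a$ has mean $a$. Its \emph{size} is $\rms{\widehat a}=(\E|\widehat a|^2)^{1/2}$. Every call uses fresh randomness. To \emph{thin} a term with probability $a\in(0,1]$ means to evaluate it and divide by $a$ with probability $a$, and otherwise to return zero without evaluating it. Thinning preserves the mean, multiplies the size by $a^{-1/2}$, and multiplies the expected number of calls by $a$.

Integrals over $\Omega$ will be sampled with a fixed probability density
\begin{equation}\label{eq:density}
\varpi\ge c\,\delta^{-1/2}.
\end{equation}
To obtain one, choose a simplex of $\mathcal T_0$ at random, take as barycentric coordinates $\beta_l$ the squared coordinates of a uniform point on the unit sphere of $\R^{d+1}$, and apply $\Phi$. The density on the simplex is proportional to $\prod_l\beta_l^{-1/2}$, and $\delta\ge c\min_l\beta_l$.

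For $Y=(y,y_*)$, use the indices $i=*$ and $i=(x,\iota)\in\Omega\times\{0,1\}$, with values and weights
\[
\begin{aligned}
Y_*&=y_*,& Y_{(x,0)}&=y(x),& Y_{(x,1)}&=\nabla y(x),\\
\omega_*&=1,& \omega_{(x,0)}&=\delta(x)^{3/4},& \omega_{(x,1)}&=\Lambda\delta(x)^{-1/4}.
\end{aligned}
\]
The constant $\Lambda\ge1$ is chosen below. A family of estimators $\widehat Y_i$ has \emph{bound} $\kappa$ if $\rms{\widehat Y_i}\le\kappa\omega_i$ for all $i$. The following principle will be used three times.

\begin{lemma}\label{lem:recursion}
Consider a recursive procedure for the $Y_i$ whose choice of calls does not depend on the values they return. Suppose that, for every index, one call has expected work at most $C$ apart from its recursive calls, and makes on average at most $a<1$ such calls. Suppose also that answering these calls by estimators with bound $\kappa$ produces estimators of the $Y_i$ with bound $\varphi(\kappa)$. If $|Y_i|\le\kappa_0\omega_i$ and the sequence $\kappa_{l+1}=\varphi(\kappa_l)$ is bounded, then the procedure is an estimator with bound $\limsup\kappa_l$ and expected work at most $C/(1-a)$.
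\end{lemma}
\begin{proof}
The expected number of calls at depth $l$ is at most $a^l$. This gives the work bound and almost sure termination. For the analysis only, answer the calls at depth $l$ by the exact values. By induction, the resulting $\widehat Y_i^{(l)}$ has mean $Y_i$ and size at most $\kappa_l\omega_i$. With the same random choices, $\widehat Y_i^{(l)}=\widehat Y_i$ for all large $l$, almost surely. Boundedness in $L^2$ gives convergence of the means, and Fatou's lemma gives the size.
\end{proof}

Now let $g$ be bounded and let $Y=(y,y_*)\in V\times\R$ solve
\begin{equation}\label{eq:linear}
B\big(Y,(\phi,\phi_*)\big)=(g,\phi)+g_*\phi_*,\qquad\forall(\phi,\phi_*)\in V\times\R.
\end{equation}
Then $y$ is bounded, and Lemma \ref{lem:local} applies with $F=g-by+y_*v$. For $\Psi$ and $\bw=(w,w_*,\tau)$ as in Lemma \ref{lem:coarse}, put $(E_1,E_2,E_3)=\Psi-D(\bv)\bw$. By (\ref{eq:pairing}) and the symmetry of $B$,
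\begin{equation}\label{eq:coarse}
(\psi,y)+\psi_*y_*=(g,w)+g_*w_*+(E_1,\nabla y)+(E_2,y)+E_3y_*.
\end{equation}
Point values of $E_1$ and $E_2$ are computable, and $E_3=\psi_*+(v,w)$. Suppose that estimators $\widehat g(x)$ and $\widehat g_*$ of the data are available.

\begin{algorithm}\label{alg:walk} Random Linear Solver $Walk(i,\widehat g,\widehat g_*)$

\noindent If $i=(x,\iota)$, start from (\ref{eq:value}) for $\iota=0$ or (\ref{eq:gradient}) for $\iota=1$, with $r=\min\{\delta(x),\rho\}/(2\sqrt K)$ and $F=g-by+y_*v$. An integral is sampled by evaluating its integrand at one random point and dividing by the density.
\begin{enumerate}
\item If $i=(x,\iota)$ and $\delta(x)<\rho$, sample the first integral with density $\chi\ell$.
\item If $i=(x,\iota)$, sample the last two integrals with density proportional to $|\xi|^{s_0-d}$ on the unit ball.
\item If $i=(x,\iota)$ and $\delta(x)\ge\rho$, each component of the first term has the form $(\psi,y)$, and we put $\psi_*=0$. If $i=*$, put $\psi=0$ and $\psi_*=1$. In either case use (\ref{eq:coarse}) instead. Sample its three integrals with density $\varpi$, using the same points for all components. Replace $(v,w)$ in $E_3$ by the mean of $L_0$ samples with density $\varpi$.
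\item The resulting expression has mean $Y_i$. It consists of at most three terms containing $g$ or $g_*$, and a sum $\sum_{\nu=0}^6\Theta_\nu Y_{i_\nu}$ with random matrices $\Theta_\nu$. Here $\nu=0$ comes from step 1, $\nu=1,2,3$ from step 2, and $\nu=4,5,6$ from step 3; absent terms are zero. Thin the term $\nu=0$ with probability $\gamma$ and the other six with probability $\epsilon$.
\item Replace the surviving $Y_{i_\nu}$ by recursive calls, replace the data by calls of $\widehat g$ and $\widehat g_*$, and return the sum.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:walk}
Let $p=4d/s_0$. The parameters $\Lambda,\gamma,\epsilon,\rho,j,L_0$ and a constant $C_0\ge1$ can be chosen independently of $n$ and of $(g,g_*)$ so that the following holds for $n\ge j$. If
\[
\big\|\rms{\widehat g(\cdot)}\big\|_{L^p(\Omega)}+\rms{\widehat g_*}\le\kappa_g,
\]
then $Walk(i,\widehat g,\widehat g_*)$ estimates $Y_i$ with bound $C_0\kappa_g$. Its expected number of data calls and its expected work apart from these calls are at most $C_0$.
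\end{theorem}
\begin{proof}
Put $a_\nu=\omega_i^{-1}(\E|\Theta_\nu|^2\omega_{i_\nu}^2)^{1/2}$. We choose the parameters so that $a_0\le\gamma$ and $a_\nu\le\epsilon$ for $\nu\ge1$.

In step 1, $i_0=(x_\xi,0)$. For $\iota=0$ we have $\Theta_0=1/\ell$, so (\ref{eq:convex}) and (\ref{eq:jensen}) give
\[
a_0^2\le\int\chi\ell\,\ell^{-2}\ell^{3/2}\le\gamma_{1/2}<1.
\]
For $\iota=1$ we have $\Theta_0=-r^{-1}S^{-T}\nabla\chi/(\chi\ell)$ and $r\asymp\delta(x)$, so
\[
a_0^2\le C\Lambda^{-2}\int|\nabla\chi|^2/\chi.
\]
Set $\gamma=\sqrt{\gamma_{1/2}}$ and fix $\Lambda$ so that $a_0\le\gamma$ in both cases. Then fix $\epsilon$ with
\[
\overline\gamma:=\sqrt\gamma+6\sqrt\epsilon<1.
\]

In step 2, the bound $|\A(x_\xi)-\A(x)|\le C(r|\xi|)^{s_0}$ shows that the multiplier of $\nabla y(x_\xi)$ is at most $Cr^{1+s_0-\iota}$. The multiplier of $F(x_\xi)$ is at most $Cr^{2-\iota}$. Since $\delta(x_\xi)\asymp\delta(x)$ and $b,v$ are bounded, it follows that $a_1,a_2,a_3\le C\Lambda\rho^{s_0}$ for $\rho\le1$. Fix $\rho$ so that this is at most $\epsilon$.

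In step 3, $|\Psi|$ and $1/\omega_i$ are bounded by constants that depend on $\rho$. By (\ref{eq:density}) and Lemma \ref{lem:coarse},
\[
\int_\Omega\frac{|E_1|^2\omega_{(x,1)}^2+|E_2|^2\omega_{(x,0)}^2}{\varpi}\,dx\le C\eta^2.
\]
The estimator of $E_3$ has size at most $C(\eta+L_0^{-1/2})$. Choose $\eta$, hence $j$, and then $L_0$, so that $a_4,a_5,a_6\le\epsilon$.

It remains to bound the data terms. Since $p>2d/s_0$, H\"older's inequality in step 2 gives
\[
\int_{|\xi|<1}|\xi|^{s_0-d}\,\rms{\widehat g(x_\xi)}^2\,d\xi\le Cr^{-2d/p}\kappa_g^2.
\]
That data term therefore has size at most $Cr^{2-\iota-s_0/4}\kappa_g\le C\kappa_g\omega_i$. The data terms of step 3 obey the same final bound, because $\|w\|_\infty+|w_*|\le C$ on the fixed space $\X_j$.

If the recursive calls have bound $\kappa$, Minkowski's inequality now gives the bound $\overline\gamma\kappa+C\kappa_g$ for the output. The mean number of recursive calls is at most $\gamma+6\epsilon<1$. The exact values have a finite bound by (\ref{eq:apriori}). Lemma \ref{lem:recursion} completes the proof.
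\end{proof}

\subsection{One correction step}
The nonlinearity has to be evaluated without bias at an argument that is known only through an estimator.

\begin{lemma}\label{lem:poisson}
Let $\|\varphi\|_{C^4(\R)}\le K$, and suppose point values of $\varphi$ cost $\mathcal O(1)$. From a real estimator $\widehat a$ of $a\in[-M,M]$ one can construct an estimator of $\varphi(a)$ of size at most $C\exp(C\rms{\widehat a}^2)$. On average it uses at most $C$ operations and calls of $\widehat a$. The number of calls does not depend on their values.
\end{lemma}
\begin{proof}
Cut $\varphi$ off outside $[-M,M]$, extend it periodically, and rescale to period $2\pi$. Write $\varphi(t)=\sum_kc_ke^{\mathrm ikt}$. For $t$ uniform on $[0,2\pi]$, put
\[
\widehat c_0=\varphi(t),\qquad \widehat c_k=\tfrac1{16}e^{-\mathrm ikt}\Delta_{\pi/k}^4\varphi(t)\quad(k\ne0),
\]
where $\Delta_h\varphi(t)=\varphi(t+h)-\varphi(t)$. Then $\E\widehat c_k=c_k$ and $|\widehat c_k|\le C(1+|k|)^{-4}$. Put $P_0=1$. For $k\ne0$, let $P_k$ be a product of independent factors $1+\mathrm i\widehat a/k$, whose number is Poisson distributed with mean $k^2$. Then
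\[
\E P_k=e^{\mathrm ika},\qquad \E|P_k|^2=\exp(\rms{\widehat a}^2).
\]
Draw $k$ with probability $p_k\asymp(1+|k|)^{-4}$ and return $\operatorname{Re}(\widehat c_kP_k)/p_k$. This has the stated mean and size, and $\sum_kp_kk^2<\infty$.
\end{proof}

Put
\[
e=u-v,\qquad e_*=\lambda-\mu,\qquad G=\int_0^1(1-t)f_{tt}(\cdot,v+te)\,dt,
\]
so that $f(\cdot,u)=f(\cdot,v)+f_t(\cdot,v)e+Ge^2$. Substitution in (\ref{eq:problem}) shows that $U=(u,\lambda)$ solves (\ref{eq:linear}) with
\begin{equation}\label{eq:gU}
g^U=bv-f(\cdot,v)+\big\{e(e_*-eG)\big\},\qquad
g^U_*=-\tfrac12-\tfrac12(v,v)+\big\{\tfrac12(e,e)\big\}.
\end{equation}
Define the secant form $\widetilde B=B[\,b+eG-e_*/2,\ v+e/2\,]$. The identity
\[
\mu v-\lambda u=\tfrac12(\mu+\lambda)(v-u)+\tfrac12(\mu-\lambda)(v+u)
\]
and $\Res(\bu)=0$ give
\[
\langle\Res(\bv),(\nabla\phi,\phi,\phi_*)\rangle=\widetilde B\big((v-u,\mu-\lambda),(\phi,\phi_*)\big).
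\]
For large $n$, the form $\widetilde B$ is invertible by Assumption B and (\ref{eq:holder}). Let $Z=(z,z_*)$ solve
\begin{equation}\label{eq:dual}
\widetilde B\big(Z,(\phi,\phi_*)\big)=\phi_*,\qquad\forall(\phi,\phi_*)\in V\times\R.
\end{equation}
With $\Res(\bv)=(R_1,R_2,R_3)$, we obtain the exact error formula
\begin{equation}\label{eq:error}
\mu-\lambda=(R_1,\nabla z)+(R_2,z)+R_3z_*.
\end{equation}
The function $z$ is bounded, and $Z$ solves (\ref{eq:linear}) with
\begin{equation}\label{eq:gZ}
g^Z=\big\{(\tfrac12e_*-eG)z+\tfrac12ez_*\big\},\qquad g^Z_*=1+\big\{\tfrac12(e,z)\big\}.
\end{equation}
The braces in (\ref{eq:gU}) and (\ref{eq:gZ}) enclose all terms that contain unknowns.

\begin{algorithm}\label{alg:correction} One Correction Step

\noindent The procedures $\widehat U$ and $\widehat Z$ are defined recursively. In (\ref{eq:gU}) and (\ref{eq:gZ}), integrals are sampled with density $\varpi$, and each occurrence of an unknown is replaced independently as follows:
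\begin{itemize}
\item $e(x)$ by the mean of $L$ calls of $\widehat U_{(x,0)}$, minus $v(x)$;
\item $e_*$ by the mean of $L$ calls of $\widehat U_*$, minus $\mu$;
\item $G(x)$ by the estimator of Lemma \ref{lem:poisson}, with $\widehat a=\widehat U_{(x,0)}$, $t$ uniform on $[0,1]$, and $\varphi(a)=(1-t)f_{tt}(x,v(x)+t(a-v(x)))$;
\item $z(x)$ and $z_*$ by one call of $\widehat Z_{(x,0)}$ and $\widehat Z_*$, respectively.
\end{itemize}
\begin{enumerate}
\item Define $\widehat U_i=Walk(i,\widehat g^U,\widehat g^U_*)$, with the braces in (\ref{eq:gU}) thinned with probability $L^{-3/2}$.
\item Define $\widehat Z_i=Walk(i,\widehat g^Z,\widehat g^Z_*)$, with the braces in (\ref{eq:gZ}) thinned with probability $1/(4C_0)$.
\item Draw $x$ with density $\varpi$ and return
\[
\Xi=\frac{R_1(x)\cdot\widehat Z_{(x,1)}+R_2(x)\widehat Z_{(x,0)}}{\varpi(x)}
+\frac12\Big(1-\int_\Omega\varrho-\frac{v(x)^2-\varrho(x)}{\varpi(x)}\Big)\widehat Z_*.
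\]
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:correction}
There are constants $L$ and $n_0$ such that, for $n\ge n_0$, Algorithm \ref{alg:correction} has expected work at most $C$, and
\[
\E\,\Xi=\mu-\lambda,\qquad \rms{\Xi}\le Ch_n^s.
\]
\end{theorem}
\begin{proof}
Put $\eta_n=\|e\|_{L^{2p}}+|e_*|$. Since $|e|\le2M$, (\ref{eq:fmg}) shows that $\eta_n\to0$ uniformly in the data.

Consider $\widehat U$ first, and let its recursive calls be answered by estimators with bound $\kappa$. Averaging gives
\begin{equation}\label{eq:average}
\rms{\widehat e(x)}^2\le e(x)^2+C\kappa^2/L,\qquad \rms{\widehat e_*}^2\le e_*^2+\kappa^2/L.
\end{equation}
Lemma \ref{lem:poisson} gives $\rms{\widehat G(x)}\le C(\kappa)$. Each product in the braces of (\ref{eq:gU}) has two factors of the type (\ref{eq:average}). Given the point $x$, the factors are independent, so their means and their sizes multiply. The terms outside the braces contribute at most a constant $C_1$ to $\kappa_g$. After thinning, Theorem \ref{thm:walk} therefore gives estimators of $U$ with bound
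\[
C_0\big(C_1+C(\kappa)L^{3/4}(\eta_n^2+L^{-1})\big).
\]
The expected number of recursive calls is at most $C_0L^{-3/2}(3L+C)$.

By (\ref{eq:apriori}), we can fix a constant $\kappa_U\ge C_0(C_1+1)$ with $|U_i|\le\kappa_U\omega_i$. It does not depend on $L$. Take $L$ so large that $C(\kappa_U)L^{-1/4}\le1/2$ and the expected number of calls is at most $1/2$. Then take $n_0$ so large that $C(\kappa_U)L^{3/4}\eta_n^2\le1/2$ for $n\ge n_0$. The bound $\kappa_U$ is reproduced. By Lemma \ref{lem:recursion}, $\widehat U$ estimates $U$ with bound $\kappa_U$ and bounded expected work.

For $\widehat Z$, the calls of $\widehat U$ are now subroutines of bounded expected work. Each data call makes on average at most $2/(4C_0)$ calls of $\widehat Z$, so the mean number of recursive calls is at most $1/2$. Each product in the braces of (\ref{eq:gZ}) has one factor of the type (\ref{eq:average}), with $\kappa_U$ in place of $\kappa$. If the recursive calls have bound $\kappa$, the output thus has bound
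\[
C_0\big(1+C(\eta_n+L^{-1/2})\kappa\big),
\]
where $C$ is independent of $L$ and $n$. After increasing $L$ and then $n_0$, this is at most $C_0+\kappa/2$. The exact values of $Z$ have a finite bound by (\ref{eq:apriori}). Lemma \ref{lem:recursion} shows that $\widehat Z$ estimates $Z$ with bound $2C_0$ and bounded expected work.

Conditioning on $x$ and using (\ref{eq:error}) gives $\E\,\Xi=\mu-\lambda$. Finally, $|1-\int\varrho|\le2|R_3|+C\|v^2-\varrho\|_0$. By (\ref{eq:density}) and (\ref{eq:fmg}),
\[
\rms\Xi^2\le C\int_\Omega\frac{|R_1|^2\delta^{-1/2}+|R_2|^2\delta^{3/2}+|v^2-\varrho|^2}{\varpi}+C\Big|1-\int_\Omega\varrho\Big|^2\le Ch_n^{2s}.\qedhere
\]
\end{proof}

\subsection{Estimate of the error and the computational work}
\begin{algorithm}\label{alg:main} Randomized Full Multigrid Scheme
\begin{enumerate}
\item Run Algorithm \ref{alg:fmg} up to level $n$.
\item Compute independent corrections $\Xi_1,\dots,\Xi_{N_n}$ by Algorithm \ref{alg:correction}, and return
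\[
\widehat\lambda=\mu-\frac1{N_n}\sum_{l=1}^{N_n}\Xi_l.
\]
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
In case (P) or (S), let Assumptions A, B and C hold. For $n\ge n_0$, Algorithm \ref{alg:main} has expected work at most $CN_n$, and
\[
\E\widehat\lambda=\lambda,\qquad \big(\E|\widehat\lambda-\lambda|^2\big)^{1/2}\le CN_n^{-s/d-1/2}.
\]
The constants $C$ and $n_0$ depend only on $\Omega$, the meshes, $s$, $K$ and $k_0$.
\end{theorem}
\begin{proof}
Theorems \ref{thm:fmg} and \ref{thm:correction} give the work and the mean. By independence, the variance is at most $Ch_n^{2s}/N_n$, and $h_n\asymp N_n^{-1/d}$.
\end{proof}

\begin{remark}
The mean of $\widehat\lambda$ is the eigenvalue of the differential problem for every $n\ge n_0$. Discretization, quadrature and algebraic errors affect only the variance. The corrections only read the output of the first stage, so they can be distributed over computing nodes that each hold this output, with one final summation.
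\end{remark}

\section{Complexity results for the Gross--Pitaevskii equation}
We now verify the assumptions for ground states, including the starting value, and show that the rate in Theorem \ref{thm:main} cannot be improved.

\begin{example}\label{ex:gp}
Let $\A$ be as in Assumption A, let $W\ge0$ with $\|W\|_{\C^s}\le K$, and let $0\le\zeta\le K$. The ground state $u\ge0$ minimizes
\[
\mathcal E(w)=\int_\Omega\Big(\A\nabla w\cdot\nabla w+Ww^2+\frac\zeta2w^4\Big)
\]
over $w\in V\cap L^4(\Omega)$ with $\|w\|_0=1$. It solves (\ref{eq:problem}) with $f(x,t)=W(x)t+\zeta t^3$. The input is $(\A,W,\zeta)$ and the desired output is $\lambda$.
\end{example}

For this class, let $e^{\rm det}(N)$ be the smallest worst case error of a deterministic algorithm with work at most $N$. Let $e^{\rm ran}(N)$ be the smallest worst case root mean square error of a randomized algorithm with expected work at most $N$ on each input. Both kinds of algorithm read point values. Let $e^{\rm lin}(N)$ be the smallest worst case error of a deterministic algorithm that reads $N$ adaptively chosen linear functionals of $(\A,W)$ and computes for free. This last model includes Galerkin methods with exact integration on $cN$ elements of fixed degree.

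\begin{theorem}\label{thm:complexity}
In case (P) or (S), for the class of Example \ref{ex:gp} and all sufficiently large $N$,
\[
e^{\rm ran}(N)\asymp N^{-s/d-1/2},\qquad e^{\rm det}(N)\asymp N^{-s/d},\qquad e^{\rm lin}(N)\ge cN^{-2s/d}.
\]
No starting value is required. The first two lower bounds remain true if $\A$ and $\zeta$ are fixed and known, and only evaluations of $W$ are counted.
\end{theorem}
\begin{proof}
\emph{Assumptions A and B.} We have $0\le\lambda\le2\mathcal E(u)\le C$ and $-\nabla\cdot(\A\nabla u)\le\lambda u$. Hence $0\le u\le C$ by \cite[Theorem 8.15]{GT}. Multiply $f$ by a smooth even cutoff in $t$ that equals one on this range. Then Assumption A holds with a larger $K$.

The operator $\mathcal L=-\nabla\cdot\A\nabla+W+\zeta u^2-\lambda$ annihilates the nonnegative function $u$. Thus zero is its first eigenvalue, which is simple. The spectral gap is a positive continuous function of the coefficients in the maximum norm, and these range over a precompact, uniformly elliptic family. Therefore $(\mathcal Lw,w)\ge c\|w\|_1^2$ whenever $(u,w)=0$. The same holds for $\mathcal L+2\zeta u^2$, which is the leading block of the form in Assumption B. Since $\|u\|_0=1$ and $\|u\|_1\le C$, this saddle point form is uniformly invertible.

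\emph{Assumption C.} For $\|w\|_0=1$, direct expansion gives, as in \cite{CCM},
\begin{equation}\label{eq:energy}
\mathcal E(w)-\mathcal E(u)=(\mathcal Lw,w)+\frac\zeta2\|w^2-u^2\|_0^2\ge c\min_\pm\|w\pm u\|_1^2.
\end{equation}
The ground state triples are precompact in $\X$ by (\ref{eq:approx}), and their first components are precompact in $L^4$ by (\ref{eq:reg}). Given $\eta>0$, we can thus fix a level $k_0$ and a finite subset of $\X_{k_0}$ that approximates every such triple within $\eta$ in both senses. On this set, evaluate
\[
\mathcal E(v/\|v\|_0)+\|\Res(v,\mu,\sigma)\|
\]
within $\eta$ by a fixed quadrature rule, and select a minimizer. Its energy excess and its residual are $\mathcal O(\eta)$. As $\eta\to0$, (\ref{eq:energy}) and the third residual component show that $v$ approaches $u$ or $-u$ in $V$. Pairing the residual with $(\nabla u,u,0)$ gives $\mu\to\lambda$. The first two components then give convergence of $\sigma$ in $H(\operatorname{div})$. All this is uniform in the input, and either sign gives an admissible eigenpair. One fixed $\eta$ therefore yields Assumption C with work independent of $N$. Theorems \ref{thm:fmg} and \ref{thm:main}, with $N_n\asymp N$, give the two upper bounds.

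\emph{Lower bounds for point values.} We adapt the bump construction of \cite{Bakhvalov}. A first order expansion would leave too large a remainder, so we use monotonicity. Fix $\A$ and $\zeta$, and let $W_0=1/2$. Let $W$ and $W'$ be admissible and uniformly close to $W_0$, with ground states $(u,\lambda)$ and $(u',\lambda')$. By (\ref{eq:energy}), both pairs are close to the pair $(u_0,\lambda_0)$ for $W_0$. The derivation of (\ref{eq:error}) applies to the problem with potential $W$ and to $\bv=(u',\lambda',\A\nabla u')$. It gives
\begin{equation}\label{eq:monotone}
\lambda'-\lambda=\int_\Omega(W'-W)(-u'z).
\end{equation}
As $W,W'\to W_0$, we have $u'\to u_0$ and $z\to z_0$ in $V$, where $z_0$ is the dual function for $W=W'=W_0$. The convergence is also uniform on $\Omega$, by (\ref{eq:reg}). Equation (\ref{eq:dual}) gives $-\int u_0z_0=1$. Hence there is a fixed cube $\Omega'\Subset\Omega$ on which $-u'z\ge c$ for all $W,W'$ close enough to $W_0$.

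Split $\Omega'$ into $m$ cubes with corners $x_l$ and side $h$, where $4N\le m\le CN$. Take a nonzero $0\le\phi\in C_c^\infty((0,1)^d)$ and put
\[
W_{\mathbf a}=W_0+c_0h^s\sum_{l=1}^ma_l\,\phi\big((x-x_l)/h\big),\qquad \mathbf a\in\{-1,1\}^m.
\]
These potentials are admissible for a small fixed $c_0$. By (\ref{eq:monotone}), changing one sign from $-1$ to $1$ increases $\lambda$ by at least $ch^{s+d}$, whatever the other signs are. One evaluation reveals at most one sign. A deterministic algorithm leaves at least $m/2$ signs unseen, so its worst case error is at least $cmh^{s+d}\asymp N^{-s/d}$.

For a randomized algorithm, choose $\mathbf a$ uniformly. With probability at least $1/2$ the algorithm makes at most $2N$ evaluations. Condition on its random numbers and on the signs seen in such a run. The output is then fixed, and at least $m/2$ signs remain independent and uniform. For each of them the conditional mean of $a_l\lambda$ is at least $ch^{s+d}$. By Bessel's inequality, the conditional variance of $\lambda$ is at least
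\[
cmh^{2s+2d}\asymp N^{-2s/d-1}.
\]
The mean square error, averaged over $\mathbf a$, is at least half of this. The worst case error is no smaller.

\emph{Lower bound for linear functionals.} Take $W=0$ and $\zeta=0$. Let $(u_0,\lambda_0)$ now be the ground state for $\A=I$. Choose a cube $\Omega'\Subset\Omega$ on which $\partial_1u_0\ge c>0$, and subdivide it as above. For $\mathbf a\in[-1,1]^m$, put
\[
w=c_0h^{1+s}\sum_la_l\,\phi\big((x-x_l)/h\big),\qquad \beta=\partial_1w,\qquad \A=I+\beta\,\mathbf e_1\mathbf e_1^T.
\]
These matrices are admissible for small $c_0$. Require that $\int\beta(\partial_1u_0)^2=0$, and that the perturbation is annihilated by the $N$ functionals which the algorithm uses for $\A=I$. These are $N+1$ homogeneous equations for $\mathbf a$. At an extreme point of the resulting section of $[-1,1]^m$, at least $m-N-1\ge m/2$ coordinates have modulus one. There $\|\beta\|_0^2\ge ch^{2s}$ and $\|\nabla w\|_0\le C\|\beta\|_0$. For $y=u_0-tw$ with a small fixed $t>0$,
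\begin{align*}
(\A\nabla y,\nabla y)-\lambda_0\|y\|_0^2
&=t^2\big(\|\nabla w\|_0^2-\lambda_0\|w\|_0^2\big)+\int_\Omega\beta(\partial_1u_0-t\beta)^2\\
&\le(Ct^2-2ct)\|\beta\|_0^2\le-c'h^{2s}.
\end{align*}
Thus the first eigenvalue for $\A$ is at most $\lambda_0-cN^{-2s/d}$, while the algorithm returns the same value for $\A$ and for $I$.
\end{proof}

\begin{example}
Let $\Omega=(0,1)^d$, $\A=I$ and $\zeta=0$. Let $0\le W\le1$ have continuous first partial derivatives bounded by one. This is the Sturm--Liouville problem of \cite{Papageorgiou}. The upper bound of Theorem \ref{thm:complexity} applies with $s=1$, and the potentials $W_{\mathbf a}$ belong to this class for small $c_0$. For each fixed $d\ge2$, the randomized complexity for accuracy $\varepsilon\to0$ is therefore
\[
\Theta\big(\varepsilon^{-2d/(d+2)}\big),
\]
both in evaluations of $W$ and in total work.
\end{example}

\begin{remark}
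Let $d=3$ and let the coefficients be Lipschitz. A uniform mesh of linear elements with $N$ unknowns has the eigenvalue accuracy $h^2\asymp N^{-2/3}$ as its usual target. Algorithm \ref{alg:main} reaches this accuracy in root mean square with expected work $\mathcal O(N^{4/5})$, and this exponent is optimal for the class.
\end{remark}

\section{Concluding remarks}
On convex polytopes with $s\le1$, and on smooth convex domains with any $s>0$, a full multigrid iteration followed by random corrections computes a nondegenerate nonlinear eigenvalue at the optimal rate of Monte Carlo integration. For repulsive Gross--Pitaevskii ground states no starting value is needed, and the rate is best possible.

The results are asymptotic and concern exact real arithmetic. Several parameters were chosen by compactness, the constants may be large, and we report no numerical experiments. The constants also depend on $d$, so the question in \cite{PPTZ} about the growth of the cost with the dimension is not decided here. The improved rate is proved for the eigenvalue, while the computed eigenfunction has the usual $H^1$ error $\mathcal O(N^{-s/d})$. Domains with reentrant corners would need a replacement for (\ref{eq:convex}) and, in general, graded meshes.

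\end{document}
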